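# SHORT PROOFS OF THE TIGHT RATES FOR RANDOM RESHUFFLING, WITH AND WITHOUT COMPONENT CONVEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random Reshuffling (RR) minimizes a finite sum by sweeping through its $n$ components in a new random order in each of $K$ epochs. For smooth components whose average is strongly convex with condition number $\kappa$, Anonymous (2026) determined the worst-case last-iterate squared distance of constant-stepsize RR up to logarithms. With convex components the rate changes at $K\asymp\kappa$. Without them, progress can take $\max\{\kappa,\kappa^2/n\}$ epochs, and the rate then loses a factor $\max\{1,\kappa/n\}$. We give short, self-contained proofs of all three statements. The central simplification is a symmetric wedge-shaped objective, on which the sharp convex lower bound follows from a triangle inequality, with one argument on both sides of the phase transition. All upper bounds come from one three-point inequality and one transposition. Our proofs also treat odd $n$ and, up to logarithms, a range of $\kappa$ near $n$ that the earlier proof leaves open.

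## 1 INTRODUCTION

Consider the problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{j=1}^n f_j(x).\tag{1}$$

Given a stepsize $\eta>0$ and a budget of $T=nK$ updates, RR computes

$$x_t=x_{t-1}-\eta\nabla f_{j_t}(x_{t-1}),\qquad t=1,\dots,T,\tag{2}$$

where $(j_1,\dots,j_T)$ is a concatenation of $K$ independent uniform permutations of $[n]$. The analysis is harder than for with-replacement SGD because $j_t$ and $x_{t-1}$ are dependent.

Anonymous (2026), cited below as **[A]**, characterized the worst-case value of $\mathbb E\|x_T-x^*\|^2$ in three theorems (Theorems 3.2, 4.1 and 4.2 there). Their proofs take about thirty pages and import estimates from Liu (2026) and Mishchenko et al. (2020). We reprove all three. The only results we quote are textbook facts about convexity and the inequalities of Khintchine and Maclaurin.

### 1.1 Summary of Our Contributions

- **With Component Convexity.** We prove the tight rate and its phase transition (Theorem 3.1). In our hard instance, a slow coordinate is bounded below, on every sample path, by $\sqrt\kappa/16$ times the recent average magnitude of a noisy coordinate. The only probabilistic input is then that $m$ shuffled signs have a sum of order $\sqrt m$.
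- **Without Component Convexity.** The upper bound in Theorem 4.1 is the convex argument plus one estimate of a mean gradient. The lower bound follows from Maclaurin's inequality. For the initialization bound (Theorem 4.2), a diagonal quadratic with an exactly known trajectory replaces the clock and approximate encoder of [A].

## 2 PROBLEM SETUP AND RELATED WORK

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\mu$-strongly convex* if it remains convex after subtracting $\frac\mu2\|x\|^2$.

**Assumption 2.1 (Common Assumption).** The components are $L$-smooth and their average is $\mu$-strongly convex, where $0<\mu\le L$.

**Assumption 2.2 (Component Convexity).** The components are convex.

Throughout, $n\ge2$, $K\ge1$, and $x^*$ is the minimizer of $F$. Put

$$\kappa:=\frac L\mu,\qquad D:=\|x_0-x^*\|,\qquad G_*^2:=\frac1n\sum_j\|\nabla f_j(x^*)\|^2,$$

and, when $G_*>0$, put $\Lambda:=2\max\{2,\log(1+\mu^2T^2D^2/G_*^2)\}$. The two rates are

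$$R_{\rm c}:=\frac{G_*^2}{\mu^2nK}\min\Big\{1,\frac\kappa K\Big\},\qquad R_{\rm nc}:=\frac{LG_*^2}{\mu^3nK^2}\max\Big\{1,\frac\kappa n\Big\}.$$

An *instance* consists of components satisfying Assumption 2.1 and a starting point, with prescribed values of $n,L,\mu,G_*,D$. The letters $c,C$ denote positive numerical constants, and $a_+:=\max\{a,0\}$.

### 2.1 Related Work

**With component convexity.** Nagaraj et al. (2019) analyzed RR by coupling. The transposition in our Lemma A.1 is due to Sherman et al. (2021). Liu (2026) used it to obtain SGD-type guarantees with noise measured only at $x^*$, and [A] added the strongly convex contraction. Our small-epoch upper bound condenses those arguments. Our large-epoch upper bound follows Mishchenko et al. (2020).

Safran & Shamir (2021) found the phase transition for commuting quadratics. Rajput et al. (2020) introduced piecewise-quadratic hard instances, and Cha et al. (2023) obtained sharp function-value lower bounds. As in this literature, we assign different stepsize ranges to different coordinates. The idea of tilting a one-sided quadratic by an angle of order $\kappa^{-1/2}$ belongs to [A].

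**Without component convexity.** Earlier upper bounds include Ahn et al. (2020) and Li (2026). Lemma 4.8 of the latter also controls a mean gradient by coupling, in an analysis that assumes a Lipschitz Hessian. From [A] we take three devices: quadratics with opposite curvatures, tent-shaped gradients, and amplifying coordinates indexed by subsets of $[n]$. Recht & Ré (2012) connected Maclaurin-type inequalities with sampling without replacement. Emmanouilidis (2027) surveys the area.

## 3 CONVERGENCE WITH COMPONENT CONVEXITY

### 3.1 Convergence of Random Reshuffling

**Theorem 3.1 (RR with convex components).**

*(a) Let Assumptions 2.1 and 2.2 hold, with $G_*>0$ and $K\ge\Lambda\max\{2,16\kappa/n\}$. For $\eta=\Lambda/(\mu T)$,*

$$\mathbb E\|x_T-x^*\|^2\le C\Lambda^2R_{\rm c}.$$

*(b) For any $\kappa\ge16$ and $G_*,D\ge0$, there is a 4-dimensional instance with convex components such that, for every $\eta>0$,*

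$$\mathbb E\|x_T-x^*\|^2\ge c\min\{D^2,R_{\rm c}\}.$$

This contains Theorem 3.2 of [A]. The epoch condition in (a) is exactly what Appendix C.2 of [A] means by $K\gtrsim\kappa/n$. Part (b) is proved there for even $n$ and $\kappa\ge4096$. Our proofs are in Appendix B.

### 3.2 Comparison with the Earlier Proof

The instance of [A] has a single one-sided quadratic term. Only excursions to one side produce drift, and that same term suppresses those excursions. To show that enough of them remain, [A] introduces an auxiliary linear process and compares it with RR through a convolution estimate. It then selects suitable positions in each epoch and bounds moments of weighted permutation sums, treating two ranges of $\eta Ln$ separately.

We add the mirror image of that term. The two terms form the walls of a narrow wedge, and crossing either wall pushes the iterate toward the wide end. We therefore need only that the noisy coordinate is large *in absolute value*. This follows from its own update: if it stayed small, the partial sums of the noise would be small too. None of the steps listed above is needed.

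For the upper bound, we evaluate the current component at a point independent of its index. A coupled copy of the iterate gives the first branch of $R_{\rm c}$. The start of the epoch gives the second.

## 4 CONVERGENCE WITHOUT COMPONENT CONVEXITY

### 4.1 Convergence of Random Reshuffling

**Theorem 4.1 (RR without component convexity).**

*(a) Let Assumption 2.1 hold, with $G_*>0$ and $K\ge\Lambda\max\{8\kappa,64\kappa^2/n\}$. For $\eta=\Lambda/(\mu T)$,*

$$\mathbb E\|x_T-x^*\|^2\le C\Lambda^2R_{\rm nc}.$$

*(b) For any $\kappa\ge16$, $K\ge\max\{\kappa,\kappa^2/n\}$ and $G_*,D\ge0$, there is an instance of dimension at most 4 such that, for every $\eta>0$,*

$$\mathbb E\|x_T-x^*\|^2\ge c\min\{D^2,R_{\rm nc}\}.$$

This contains Theorem 4.1 of [A]. That statement leaves the numerical constant in the epoch condition unspecified; ours is twice the one used in its proof.

**Theorem 4.2 (Initialization lower bound).** *Let $n\ge6$ and $G_*,D\ge0$. Suppose that either*

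- *(I) $\kappa\ge1024\,n\log_2n$ and $K\le2^{-14}\kappa^2/n$, or*
- *(II) $K\le\kappa/(512\log(n\kappa))$.*

*Then there is an instance of dimension $\mathcal O(n2^n)$ on which $\|x_T-x^*\|^2\ge D^2/16$ for every $\eta>0$ and every sequence of permutations. In particular, this holds whenever*

$$K\le 2^{-20}\max\{\kappa,\kappa^2/n\}/\log^2(n\kappa).$$

Conditions (I) and (II) include both ranges in which [A] proves its Theorem 4.2. Condition (II) does not require $\kappa\le n$, so it also reaches the range $n<\kappa<1024\,n\log_2n$ omitted there. The proofs are in Appendix C.

### 4.2 Comparison with the Earlier Proofs

**Upper bound.** [A] follows shifted iterates and estimates the bias of an inner product of two random vectors. We expand around the start of the epoch, so one of the vectors is fixed and only a mean gradient has to be estimated. The three-point inequality, applied to $F$ in place of a component, does the rest.

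**Lower bound.** [A] differentiates the expected epoch map in $\eta$, proves monotonicity of a quotient, and estimates an integral. After a change of origin, the same type of instance has purely multiplicative noise. Maclaurin's inequality then compares it term by term with a geometric series.

**Initialization bound.** For (I) we keep the construction of [A] and only condense its analysis. The longer argument in [A] is for (II). It uses a clock to detect one particular update, very narrow stepsize bands, and a perturbation expansion showing that an encoder approximately identifies the components used so far. We instead give $f_j$ a little extra curvature in coordinate $j$. The components already used in the epoch then correspond exactly to the smallest coordinates. Our perturbation always pushes in the same direction, so it may act in every epoch and no clock is needed.

## 5 CONCLUSION

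The tight rates of constant-stepsize RR follow from a few elementary estimates. Most of the savings come from hard instances whose relevant terms have a fixed sign, so that they can be dropped without being estimated. The instance for Theorem 4.2(II) still has exponential dimension, as in [A], and we do not determine the smallest dimension that suffices.

## A COMMON TOOLS

### A.1 Tools for the Upper Bounds

Normalize so that $x^*=0$ and $f_j(0)=0$ for all $j$. Then $F(x)\ge\frac\mu2\|x\|^2$. Every convex $L$-smooth $\varphi$ satisfies (Nesterov, 2018, Theorem 2.1.5)

$$\frac1{2L}\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{3}$$

In particular, $\|\nabla F\|^2\le2LF$. Symmetrizing the left inequality shows that $x\mapsto x-\eta\nabla\varphi(x)$ is nonexpansive for $\eta\le2/L$. If $\varphi(0)=0$, the left inequality at $(0,y)$ and the right one at $(x,y)$ give the *three-point inequality*

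$$\langle\nabla\varphi(y),x\rangle\ge\varphi(x)-\frac L2\|x-y\|^2+\frac1{2L}\|\nabla\varphi(y)-\nabla\varphi(0)\|^2.\tag{4}$$

In each upper bound we have $\eta\mu n\le1/2$, and we show that one epoch from any deterministic $x_0$ satisfies

$$\mathbb E\|x_n\|^2\le\Big(1-\frac{\eta\mu n}2\Big)\|x_0\|^2+\frac{\eta\mu n}2\,N,\tag{5}$$

with $N$ independent of $x_0$. Since epochs are independent, for $\eta=\Lambda/(\mu T)$ this gives

$$\mathbb E\|x_T\|^2\le e^{-\Lambda/2}D^2+N\le\frac{G_*^2}{\mu^2T^2}+N\le R_{\rm c}+N.\tag{6}$$

So fix one epoch, with deterministic start $x_0$ and uniform permutation $\sigma$. Write

$$v_i:=\nabla f_{\sigma(i)}(x_{i-1}),\qquad B:=\frac1n\sum_{i=1}^n\mathbb E\|v_i\|^2,\qquad V:=\frac1n\sum_{j=1}^n\|\nabla f_j(x_0)\|^2.$$

**Lemma A.1 (Decoupling).** *Let $\lambda\ge1$ be a Lipschitz constant for all compositions of at most $n$ update maps. For each $i\in[n]$ there is a random vector $x'_{i-1}$, distributed as $x_{i-1}$ and independent of $\sigma(i)$, with*

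$$\mathbb E\|x'_{i-1}-x_{i-1}\|^2\le4\lambda^2\eta^2B.$$

*Proof.* Draw $R\in[n]$ uniformly and independently of $\sigma$. Exchange entries $i$ and $R$ of $\sigma$ to get $\sigma'$, and use primes for the run from $x_0$ in the order $\sigma'$. Given $R$, the permutation $\sigma'$ is uniform, so $\sigma'$ and $R$ are independent. Hence $\sigma(i)=\sigma'(R)$ is uniform given $\sigma'$, which proves the independence claim.

If $R\ge i$, then $x'_{i-1}=x_{i-1}$. If $R=r<i$, the runs differ by $\eta(v_r-v'_r)$ after step $r$ and then apply the same maps through step $i-1$. Given $R=r$, the vectors $v_r$ and $v'_r$ have the same law, so the mean squared distance is at most $4\lambda^2\eta^2\mathbb E\|v_r\|^2$. Average over $r$. □

**Lemma A.2 (Expansion at the start of an epoch).** *Suppose $\theta:=\eta nL\le1/8$, and let $\Delta^2:=\max_{i\le n}\mathbb E\|x_i-x_0\|^2$. Then $L\Delta\le\sqrt V/4$. If, for some $\beta\ge0$,*

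$$\mathbb E\langle v_i,x_0\rangle\ge F(x_0)-\tfrac L2\Delta^2-\beta\qquad\text{for all }i\in[n],\tag{7}$$

*then*

$$\mathbb E\|x_n\|^2\le\|x_0\|^2-\tfrac75\eta nF(x_0)+\tfrac52\theta\eta^2nV+2\eta n\beta.\tag{8}$$

*Proof.* Let $g_j:=\nabla f_j(x_0)$ and $g:=\nabla F(x_0)$, so that $\|g\|^2\le V$. Decompose

$$x_i-x_0=-\eta\sum_{r\le i}g_{\sigma(r)}-\eta\sum_{r\le i}(v_r-g_{\sigma(r)}).$$

For $r\ne s$ we have $\mathbb E\langle g_{\sigma(r)},g_{\sigma(s)}\rangle=(n\|g\|^2-V)/(n-1)\le\|g\|^2$. So the first term has second moment at most $\eta^2(n^2\|g\|^2+nV)$. By smoothness, the second has root mean square at most $\theta\Delta$. Since $(1-\theta)^{-2}\le2$,

$$\Delta^2\le2\eta^2(n^2\|g\|^2+nV)\le4\theta\eta nF(x_0)+2\eta^2nV.$$

The middle expression is at most $4\eta^2n^2V$, which gives $L\Delta\le\sqrt V/4$.

For $i=n$, the first term of the decomposition is $-\eta ng$. Thus $\mathbb E\|x_n-x_0\|^2\le4\theta\eta nF(x_0)+2\theta^2\Delta^2$. By (7),

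$$\begin{aligned}\mathbb E\|x_n\|^2&=\|x_0\|^2-2\eta\sum_i\mathbb E\langle v_i,x_0\rangle+\mathbb E\|x_n-x_0\|^2\\&\le\|x_0\|^2-(2-4\theta)\eta nF(x_0)+\tfrac54\theta\Delta^2+2\eta n\beta.\end{aligned}$$

Insert the bound on $\Delta^2$ and use $2-4\theta-5\theta^2\ge7/5$. □

### A.2 Tools for the Lower Bounds

Call $\eta$ *moderate* if

$$\frac1{4\mu T}<\eta<\frac2L.\tag{9}$$

**Lemma A.3 (Padding).** *Take a finite sum satisfying Assumption 2.1, with minimizer $0$ and a starting point of norm at most $D/2$. Two decoupled coordinates can be added so that the initial distance is $D$ and $\|x_T\|^2\ge D^2/8$ for every non-moderate $\eta>0$ and every order. This preserves $G_*$, Assumption 2.1 and, if it held, Assumption 2.2.*

*Proof.* Add $\frac\mu2\omega_1^2+\frac L2\omega_2^2$ to every component. Start $\omega_1$ and $\omega_2$ at a common value that makes the total norm $D$; its square is at least $D^2/4$. If $\eta\le1/(4\mu T)$, then $\omega_1^2$ is multiplied by $(1-\eta\mu)^{2T}\ge1/2$. If $\eta\ge2/L$, then $|\omega_2|$ never decreases. □

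It therefore suffices to treat moderate stepsizes.

Let $\xi_j:=(-1)^j$ for $j\le2\lfloor n/2\rfloor$, and let $\xi_n:=0$ if $n$ is odd. Put $\gamma:=G_*\sqrt{n/(2\lfloor n/2\rfloor)}\ge G_*$. The numbers $\gamma\xi_j$ have mean $0$ and mean square $G_*^2$.

**Lemma A.4 (Shuffled signs).** *If $1\le m\le n/2$ and $0\le t\le T-m$, then*

$$\mathbb E|\xi_{j_{t+1}}+\dots+\xi_{j_{t+m}}|\ge\sqrt m/4.$$

*Proof.* Suppose first that the window lies in one epoch. Let $M\le m$ count the pairs $\{1,2\},\{3,4\},\dots$ with exactly one member in the window. Then

$$\mathbb EM=\Big\lfloor\frac n2\Big\rfloor\frac{2m(n-m)}{n(n-1)}\ge\frac m2.$$

Given the unordered positions of each pair, the sum consists of $M$ independent uniform signs. By Khintchine's inequality (Szarek, 1976), such a sum has mean absolute value at least $\sqrt{M/2}$. Taking expectations gives at least $\mathbb EM/\sqrt{2m}\ge\sqrt{m/8}$.

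If the window meets two epochs, the sum has two independent centered parts, and one of them has at least $m/2$ terms. By Jensen's inequality we may discard the other. □

## B RANDOM RESHUFFLING WITH COMPONENT CONVEXITY

### B.1 Upper Bound

*Proof of Theorem 3.1(a).* The epoch condition says that $\eta L\le1/16$ and $\eta\mu n\le1/2$.

**Few epochs: $K<8\kappa\Lambda$.** Put $a_i:=\mathbb E\|x_i\|^2$ and $e_i:=\mathbb E\|v_i-\nabla f_{\sigma(i)}(0)\|^2$. Lemma A.1 applies with $\lambda=1$ and gives

$$\mathbb Ef_{\sigma(i)}(x'_{i-1})=\mathbb EF(x_{i-1})\ge\tfrac\mu2a_{i-1}.$$

So (4), with $\varphi=f_{\sigma(i)}$, $y=x_{i-1}$ and $x=x'_{i-1}$, yields

$$\mathbb E\langle v_i,x'_{i-1}\rangle\ge\frac\mu2a_{i-1}-2L\eta^2B+\frac{e_i}{2L}.$$

Young's inequality gives $2\eta\,\mathbb E\langle v_i,x'_{i-1}-x_{i-1}\rangle\le\eta^2\mathbb E\|v_i\|^2+4\eta^2B$. Expanding $\|x_{i-1}-\eta v_i\|^2$, we obtain

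$$a_i\le(1-\eta\mu)a_{i-1}-\frac\eta Le_i+2\eta^2\mathbb E\|v_i\|^2+\frac{17}4\eta^2B.$$

Unroll this over the epoch. All the weights $(1-\eta\mu)^{n-i}$ lie in $[1/2,1]$, so

$$a_n\le(1-\eta\mu)^na_0-\frac\eta{2L}\sum_ie_i+\frac{25}4\eta^2nB.$$

By Young's inequality again, $nB\le\frac54\sum_ie_i+5nG_*^2$. Since $\frac{125}{16}\eta^2\le\frac\eta{2L}$, the terms $e_i$ can be dropped. Also $(1-\eta\mu)^n\le1-\eta\mu n/2$. Hence (5) holds with

$$N=64\eta G_*^2/\mu\le512\Lambda^2R_{\rm c}.$$

**Many epochs: $K\ge8\kappa\Lambda$.** Now $\theta\le1/8$. Inequality (4), with $\varphi=f_{\sigma(i)}$, $y=x_{i-1}$ and $x=x_0$, gives (7) with $\beta=0$. Averaging (3) over the components gives $V\le2G_*^2+4LF(x_0)$. Since $10\theta\eta L\le2/5$, inequality (8) becomes

$$\mathbb E\|x_n\|^2\le\|x_0\|^2-\eta nF(x_0)+5\theta\eta^2nG_*^2.$$

Hence (5) holds with $N=10\eta^2n\kappa G_*^2=10\Lambda^2R_{\rm c}$.

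In both cases (6) finishes the proof. □

### B.2 Lower Bound

*Proof of Theorem 3.1(b).*

**Construction.** Let $\varepsilon:=2/\sqrt\kappa$ and define, on $\mathbb R^2$,

$$f_j(u,y):=\frac\mu2(u^2+y^2)+\frac L8\Big[(y-\varepsilon u)_+^2+(-y-\varepsilon u)_+^2\Big]+\gamma\xi_jy.$$

Each $f_j$ is $\mu$-strongly convex, with smoothness constant at most $\mu+\frac L2(1+\varepsilon^2)=3\mu+\frac L2\le L$. Since $\nabla f_j(0)=(0,\gamma\xi_j)$, the minimizer of $F$ is $0$ and the noise level is $G_*$. Start at $0$ and fix a moderate $\eta$.

When $u_t\ge0$, at most one term in the bracket is nonzero, and

$$\begin{aligned}u_{t+1}&=(1-\eta\mu)u_t+\tfrac{\eta L\varepsilon}4(|y_t|-\varepsilon u_t)_+,\\ y_{t+1}&=(1-\eta\mu)y_t-\tfrac{\eta L}4\operatorname{sgn}(y_t)(|y_t|-\varepsilon u_t)_+-\eta\gamma\xi_{j_{t+1}}.\end{aligned}$$

As $\eta\mu<1/8$, induction gives $u_t\ge0$ for all $t$. Using $L\varepsilon^2/4=\mu$, we get

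$$u_{t+1}\ge(1-2\eta\mu)u_t+\tfrac12\eta\mu\sqrt\kappa\,|y_t|,\tag{10}$$

$$|y_{t+1}-y_t+\eta\gamma\xi_{j_{t+1}}|\le\tfrac12\eta L|y_t|.\tag{11}$$

**The coordinate $u$ dominates an average of $|y|$.** Let

$$H:=\Big\lceil\frac1{4\eta\mu}\Big\rceil\le T,\qquad Y:=\frac1H\sum_{t=T-H}^{T-1}|y_t|.$$

Bernoulli's inequality gives $(1-2\eta\mu)^{H-1}\ge1/2$. Unrolling (10) over the last $H$ steps,

$$u_T\ge\tfrac14\eta\mu\sqrt\kappa\,HY\ge\frac{\sqrt\kappa}{16}\,Y.\tag{12}$$

**That average is large.** Let $m:=\lfloor\min\{n/2,\,2/(\eta L)\}\rfloor$. Then $1\le m\le8H/\kappa\le H/2$. Summing (11) over $m$ steps and using the triangle inequality,

$$\eta\gamma\,|\xi_{j_{t+1}}+\dots+\xi_{j_{t+m}}|\le|y_t|+|y_{t+m}|+\frac{\eta L}2\sum_{s=t}^{t+m-1}|y_s|.$$

Add these inequalities for $t=T-H,\dots,T-1-m$. There are at least $H/2$ of them, and their right sides total at most $(2+\eta Lm/2)HY\le3HY$. Lemma A.4 therefore gives

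$$\mathbb EY\ge\eta G_*\sqrt m/24.\tag{13}$$

**Conclusion.** We have $m\ge\min\{n/4,1/(\eta L)\}$. By (12), (13) and (9),

$$\mathbb Eu_T^2\ge(\mathbb Eu_T)^2\ge\frac{G_*^2}{384^2}\min\Big\{\frac{\eta^2\kappa n}4,\frac\eta\mu\Big\}\ge\frac{R_{\rm c}}{64\cdot384^2}.$$

Lemma A.3 supplies the other two coordinates and handles the remaining stepsizes. □

## C RANDOM RESHUFFLING WITHOUT COMPONENT CONVEXITY

### C.1 Initialization Lower Bound

*Proof of Theorem 4.2.* The last assertion follows from (I) when $\kappa\ge1024\,n\log_2n$. Otherwise $\max\{\kappa,\kappa^2/n\}\le1024\,\kappa\log_2n$, and it follows from (II).

We may assume $D>0$. In each regime we construct components with $\nabla f_j(0)=0$ and a starting point of norm $D/2$. We show that $\|x_T\|\ge D/4$ for every moderate $\eta$ and every order. One more coordinate $\zeta$, started at $0$ and carrying $\frac\mu2\zeta^2+\gamma\xi_j\zeta$, realizes the prescribed $G_*$. Lemma A.3 then completes the instance.

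#### C.1.1 Regime I

**Construction (from [A]).** Let $b:=D/2$. Let $p$ range over the powers $1,2,4,\dots$ not exceeding $n/2$, and let $p^*>n/4$ be the largest. Set $W_{p^*}:=b/16$, and $W_p:=64nb/\kappa$ for $p<p^*$. By (I), $\sum_p4W_p\le b/2$. So we can choose disjoint intervals $I_p=(a_p-4W_p,\,a_p)$ inside $[b/2,b]$. Define components on $\mathbb R$ by

$$f_j'(x):=\mu x+(-1)^j\frac L4\sum_{p\ge j/2}\operatorname{dist}(x,\mathbb R\setminus I_p),$$

and start at $x_0=b$. Each tent occurs $p$ times with each sign, so $F'(x)=\mu x$. Each $f_j'$ is $(\mu+L/4)$-Lipschitz. In particular, every update map is nondecreasing when $\eta$ is moderate.

**Choice of a tent.** Put $\alpha:=\eta L/4<1/2$. Take the largest $p$ with $p\alpha\le1/2$, and write $W:=W_p$. We claim that

$$n\eta\mu b\le p\alpha^2W/4,\qquad\text{equivalently}\qquad W\ge\frac{16nb}{\kappa p\alpha}.\tag{14}$$

If $p<p^*$, this follows from $p\alpha>1/4$. If $p=p^*$, it follows from $p>n/4$ and $\kappa\alpha>\kappa^2/(16T)\ge1024$.

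**A barrier.** Consider an epoch started at $a_p-W$, and put $w:=a_p-x$. While $0\le w\le2W$, a step multiplies $w$ by $1+\alpha$, $1-\alpha$ or $1$, and then adds $\eta\mu x\in[0,\eta\mu b]$. The multipliers $1\pm\alpha$ occur $p$ times each, so every partial product is at most $e^{p\alpha}\le5/3$.

By (14), the added terms total at most $W/16$. By induction, $0\le w\le\frac53\cdot\frac{17}{16}W\le2W$ throughout the epoch. Since $(1-\alpha^2)^p\le1-p\alpha^2/2$, the epoch ends with

$$w\le(1-\alpha^2)^pW+\tfrac5{12}p\alpha^2W\le W.$$

By monotonicity, every epoch maps $[a_p-W,\infty)$ into itself. Hence $x_T\ge a_p-W\ge D/4$.

#### C.1.2 Regime II

Condition (II) and $n\ge6$ first give $\kappa\ge512$, and then $\kappa\ge512\log3072\ge4096$.

**A smooth detector.** Let $m:=\lceil n/2\rceil$, and let $S$ range over the $m$-element subsets of $[n]$. For $y\in\mathbb R^n$ and $z=(z_S)_S$, define

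$$\begin{gathered}A_S:=\{y:\ y_k-y_i\ge1\text{ for all }i\in S,\ k\notin S\},\\ \chi_S(y):=\big(1-4\operatorname{dist}(y,A_S)^2\big)_+^2,\qquad\Psi(y,z):=\sum_S\chi_S(y)\arctan z_S.\end{gathered}$$

On the closed support of $\chi_S$ we have $y_k-y_i\ge1-1/\sqrt2>0$ for all $i\in S$ and $k\notin S$. So these supports are disjoint and avoid $0$.

Since $A_S$ is closed and convex, $\operatorname{dist}(\cdot,A_S)^2$ is $2$-smooth. Its gradient has norm $2\operatorname{dist}(\cdot,A_S)$, which is at most $1$ on the support of $\chi_S$. Thus $\nabla\chi_S$ is bounded by $8$ and is $48$-Lipschitz. Each summand of $\Psi$ then has smoothness constant at most $48\cdot\frac\pi2+8+8+1<100$. Near any point at most one summand is nonzero, so $\Psi$ is $100$-smooth.

**Construction.** Let $b:=D/(2n)$. We use $n$ decoupled blocks, indexed by $s\in[n]$. On block $s$, put $r:=be^{-s}/(n\kappa)$ and

$$f_j(y,z):=\mu\big(\|y\|^2+\|z\|^2\big)+\frac\mu2y_j^2+\frac L8\Big(\sum_{S\ni j}z_S^2-\sum_{S\not\ni j}z_S^2\Big)-\frac{\mu r^2}{100}\Psi\Big(\frac yr,\frac zr\Big).$$

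The last term is $\mu$-smooth and vanishes near $0$. The quadratic part is $(3\mu+L/4)$-smooth, and its average over $j$ is $2\mu$-strongly convex because $m\ge n/2$. So Assumption 2.1 holds and $\nabla f_j(0)=0$. Start every block at $y=(b,\dots,b)$, $z=0$. The total norm is $D/2$.

Fix a moderate $\eta$ and put $\tau:=\eta\mu T>1/4$. We follow the block $s=\lceil4\tau\rceil\le8\tau$, which exists because $4\tau<8nK/\kappa\le n$. Note that $1/(n\kappa)\le\eta\mu\le1/12$.

**The vector $y$ records the components used.** Ignore $\Psi$ for a moment. A step with $f_j$ multiplies $y_j$ by $1-3\eta\mu$ and the other coordinates of $y$ by $1-2\eta\mu$. Let $U$ be the set of indices used so far in the current epoch. The coordinates in $U$ share one value. Those outside $U$ share another, which is larger by at least

$$b\eta\mu(1-3\eta\mu)^T\ge b\eta\mu e^{-4\tau}\ge r.$$

Therefore $\chi_S(y/r)$ equals $1$ if $S=U$ and $0$ otherwise. These are the extreme values of $\chi_S$, so $\nabla_y\Psi(y/r,\cdot)=0$. By induction, this description of $y$ is exact even with $\Psi$ present.

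**The last half-epoch amplifies one coordinate.** A step with $f_j$ acts by

$$z_S\mapsto\Big(1-2\eta\mu\mp\frac{\eta L}4\Big)z_S+\frac{\eta\mu r}{100}\cdot\frac{\mathbf 1\{U=S\}}{1+(z_S/r)^2},$$

with the upper sign when $j\in S$. Both multipliers are positive, so $z_S\ge0$ at all times. For $j\notin S$, the multiplier is at least $1+\eta L/8\ge e^{\eta L/10}$.

Let $S$ consist of the first $m$ indices of the last epoch. All later indices lie outside $S$. After step $m+1$ of that epoch we have $z_S\ge\eta\mu r/200$: if $z_S\le r$ before the step, the additive term suffices, and otherwise the first term does. At least $n/4$ steps remain, since $n\ge6$. Using $\eta Ln=\tau\kappa/K$, then (II) and $\tau>1/4$, the final value satisfies

$$z_S\ge\frac{\eta\mu r}{200}\,e^{\eta Ln/40}\ge\frac D{400n^3\kappa^2}\exp\Big(\tau\Big(\frac\kappa{40K}-8\Big)\Big)\ge\frac{D\,(n\kappa)^3}{400e^2n^3\kappa^2}\ge D.\qquad\square$$

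### C.2 Upper Bound

*Proof of Theorem 4.1(a).* The epoch condition says that $\theta\le1/8$ and $\eta L\kappa\le1/64$. Lemma A.1 applies with $\lambda=(1+\eta L)^n\le8/7$. By smoothness and Lemma A.2, $\sqrt B\le\sqrt V+L\Delta\le\frac54\sqrt V$. Since $\mathbb E\nabla f_{\sigma(i)}(x'_{i-1})=\mathbb E\nabla F(x_{i-1})$,

$$\|\mathbb Ev_i-\mathbb E\nabla F(x_{i-1})\|\le L\,\mathbb E\|x_{i-1}-x'_{i-1}\|\le3\eta L\sqrt V.$$

Now apply (4) to the convex function $F$, with $y=x_{i-1}$ and $x=x_0$. This gives (7) with $\beta=3\eta L\sqrt V\|x_0\|$. By Young's inequality, $2\beta\le\frac\mu{10}\|x_0\|^2+90\mu\eta^2\kappa^2V$. So (8) implies

$$\mathbb E\|x_n\|^2\le\Big(1-\frac35\eta\mu n\Big)\|x_0\|^2+\eta\mu n\,\delta V,\qquad\delta:=\eta^2\Big(\frac52n\kappa+90\kappa^2\Big).$$

Finally, $V\le2G_*^2+2L^2\|x_0\|^2$, and

$$2L^2\delta=5\theta\,\eta L\kappa+180(\eta L\kappa)^2\le\tfrac1{10}.$$

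Hence (5) holds with $N=4\delta G_*^2\le370\Lambda^2R_{\rm nc}$. Conclude by (6) and $R_{\rm c}\le R_{\rm nc}$. □

### C.3 Lower Bound

*Proof of Theorem 4.1(b).* If $\kappa<8n$, then $K\ge\kappa$ gives $R_{\rm nc}\le8R_{\rm c}$, and Theorem 3.1(b) applies. So assume $\kappa\ge8n$, in which case $R_{\rm nc}=(\kappa G_*/(\mu T))^2$.

**Construction.** Let $b:=4\gamma/L$ and define, on $\mathbb R$,

$$f_j(x):=\frac\mu2x^2+\frac L8\xi_j(x-b)^2,\qquad x_0:=0.$$

These components are $L$-smooth, their average is $\frac\mu2x^2$, and $f_j'(0)=-\gamma\xi_j$.

Fix a moderate $\eta$, and put $\rho:=1-\eta\mu$ and $\alpha:=\eta L/4<\rho$. The variable $w_t:=b-x_t$ satisfies

$$w_t=(\rho-\alpha\xi_{j_t})w_{t-1}+(1-\rho)b,\qquad w_0=b.$$

Let $\Pi_k$ be the product of the last $k$ of the $T$ multipliers $\rho-\alpha\xi_{j_t}$, with $\Pi_0=1$. Unroll the recursion and use $1=\rho^T+(1-\rho)\sum_{k<T}\rho^k$ to get

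$$x_T=b\Big[(\rho^T-\Pi_T)+(1-\rho)\sum_{k=0}^{T-1}(\rho^k-\Pi_k)\Big].\tag{15}$$

**Every term has nonnegative mean.** Maclaurin's inequality (Hardy et al., 1952, Theorem 52) states that if $n$ positive numbers have mean $\rho$, then the product of $i$ of them, drawn uniformly without replacement, has expectation at most $\rho^i$. The product over a complete epoch is deterministic and equals

$$\rho^n(1-\alpha^2/\rho^2)^{\lfloor n/2\rfloor}\le\rho^ne^{-\alpha^2n/3}.$$

Consequently,

$$\mathbb E\Pi_k\le\rho^k\exp\big(-\alpha^2n\lfloor k/n\rfloor/3\big).$$

**Conclusion.** Let $H$ be the least multiple of $n$ with $H\ge1/(4\eta\mu)$. By (9), $H\le T$ and $\eta\mu n<2n/\kappa\le1/4$. Therefore

$$\rho^H\ge1-\eta\mu H\ge\frac12,\qquad\frac{\alpha^2H}3\ge\frac{\eta L^2}{192\mu}\ge\frac{\kappa^2}{768T}.$$

Take expectations in (15) and discard the terms with $k<H$. Since $T\ge\kappa^2$ and $1-e^{-a}\ge a/2$ on $[0,1]$,

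$$\mathbb Ex_T\ge b\rho^H\big(1-e^{-\alpha^2H/3}\big)\ge\frac{b\kappa^2}{3072\,T}\ge\frac{\kappa G_*}{768\,\mu T}.$$

Thus $\mathbb Ex_T^2\ge R_{\rm nc}/768^2$ for every moderate $\eta$, and Lemma A.3 handles the other stepsizes. □
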